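# Universal Valid Algorithms for On-line Classification with Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line region prediction for i.i.d. examples with finitely many labels when the algorithm is not shown the true label. It sees only a signal from a "teacher": a known memoryless channel, with finitely many outputs, that acts on the label and the prediction. Fix a significance level $\delta$. An algorithm is "exactly valid" if, under every distribution $P$ of the examples, its errors are independent and have probability $\delta$. It is "conservatively valid" if its errors are stochastically dominated by such a sequence.

For every teacher, every $P$, and every loss function of the prediction region, we find the least long-run loss compatible with conservative validity. It is the value of an explicit convex program, and one algorithm attains it for all $P$ at once. We prove the analogous result for exact validity, provided each label can sometimes be identified from the signal that follows a correct prediction. For noise-free data, the best frequency of certain predictions under conservative validity has order $\delta^{1-\beta}$, where $\beta$ is either $0$ or of the form $2^{-i}3^{-j}$. All these values occur.

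**Keywords:** conformal prediction, on-line prediction, weak teachers, partial monitoring

## 1. Introduction

A region predictor answers each new object with a set of labels. Vovk (2004) constructed a Transductive Confidence Machine (now called a conformal predictor) that has two properties under every distribution $P$. Its errors are independent and have the chosen probability $\delta$. Its frequency of *uncertain* predictions, those with more than one label, is asymptotically the least possible.

That construction needs every label to be disclosed. In applications labels are lost or corrupted, or are obtained only when the algorithm refers a case to an expert. This paper asks how well a valid predictor can do with given feedback, and whether it can do so without knowing $P$. For a known finite memoryless teacher and a fixed $\delta$ we obtain:

- a formula for the optimal loss under conservative validity, and a predictor attaining it for every $P$ (Theorem 1);
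- the same under exact validity, for teachers that can occasionally identify each label after a correct prediction (Theorem 2);
- a classification of all teachers by the frequency of certain predictions that conservative validity permits on noise-free data (Theorem 3).

Feedback matters for the following reason. The signals may look typical of one distribution while the data come from another, under which the predictor errs too often. This has exponentially small probability, but validity bounds the probability of too many errors by the binomial tail. Comparing the two exponents gives a necessary condition. We show that this condition is also sufficient, although validity constrains the whole joint distribution of the errors at every finite time.

The price can be large. If labels are shown only after uncertain predictions, a valid predictor at the level 1% is certain at fewer than 39% of the trials on average, however easy the problem. On noise-free data the best frequency of certain predictions has order $\delta^{1/2}$ for this teacher, and order $\delta^{2/3}$ for a teacher who shows every label through symmetric noise.

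Unlike Vovk (2004), we treat one significance level at a time and make no claim about computation time.

The closest earlier work concerns "weak teachers" (Ryabko et al., 2003; Nouretdinov and Vovk, 2006; Vovk et al., 2005, Chapter 4). It establishes asymptotic calibration of conformal predictors when labels are missing or late. More recent papers treat bandit and semi-bandit feedback (Ge et al., 2025; Gollapudi et al., 2026; Yang et al., 2026), corrupted feedback (Wang et al., 2026), and label queries (Skalse et al., 2026). They bound coverage and regret for particular kinds of feedback, and do not determine the cost of validity in the present sense.

Several ideas in the proofs are borrowed. The lower bound is a change of measure in the tradition of Graves and Lai (1997). The controller of §3.3 is a noisy version of the update of Gibbs and Candès (2021); Burke's (1956) theorem on queues suggests that such a loop can have independent outputs. The final correction is in the spirit of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). Theorem 3 may be compared with the classification of partial monitoring games by their regret (Bartók et al., 2014).

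## 2. Main Results

Throughout, the object space $\mathbf X$ is Borel, the label space $\mathbf Y$ is finite with $|\mathbf Y|\ge2$, and $\delta\in(0,1)$. A *teacher* is a family of distributions $W(\cdot\mid\Gamma,y)$ on a finite set of signals, indexed by $\Gamma\subseteq\mathbf Y$ and $y\in\mathbf Y$. A *loss function* is a map $\ell:2^{\mathbf Y}\to[0,1]$, such as $\mathbb I\{|\Gamma|>1\}$ or $|\Gamma|/|\mathbf Y|$. Predictor knows $W$, $\ell$, and $\delta$. The protocol is:

> $\mathrm{Loss}_0:=0$;
> FOR $n=1,2,\dots$:
> &emsp;Reality draws $(x_n,y_n)$ from $P$, independently of the past, and announces $x_n$;
> &emsp;Predictor announces $\Gamma_n\subseteq\mathbf Y$;
> &emsp;Teacher announces $s_n$ drawn from $W(\cdot\mid\Gamma_n,y_n)$;
> &emsp;$\mathrm{err}_n:=\mathbb I\{y_n\notin\Gamma_n\}$, $\ \mathrm{Loss}_n:=\mathrm{Loss}_{n-1}+\ell(\Gamma_n)$
> END FOR.

A *predictor* is a sequence of Markov kernels giving the distribution of $\Gamma_n$ as a function of everything announced so far. Auxiliary random numbers can be absorbed into these kernels.

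Let $\nu$ be the distribution of independent bits, each equal to 1 with probability $\delta$. A predictor is *exactly valid* if its errors have distribution $\nu$ under every $P$. It is *conservatively valid* if
$$\mathbb P\{(\mathrm{err}_1,\dots,\mathrm{err}_n)\in A\}\le\nu(A)$$
for every $P$, every $n$, and every coordinatewise increasing set $A\subseteq\{0,1\}^n$. These notions are from Vovk et al. (2005), where the second is stated in terms of a coupling.

For distributions $p,q$ on $\mathbf Y$ and a distribution $a$ on regions, put $W_p(s\mid\Gamma):=\sum_yp(y)W(s\mid\Gamma,y)$ and
$$\Phi_\lambda(p,a,q):=\sum_{\Gamma,s}a(\Gamma)W_p(s\mid\Gamma)\ln\frac{\sum_yq(y)W(s\mid\Gamma,y)e^{\lambda\mathbb I\{y\notin\Gamma\}}}{W_p(s\mid\Gamma)},\tag{1}$$
omitting terms of weight zero. Let $G_\lambda(p,a):=\max_q\Phi_\lambda(p,a,q)$.

A *rule* $\pi$ assigns measurably to each object $x$ a distribution $\pi_x$ on regions. Write $\ell(\pi)$ for its expected loss under $P$, and set $p_x:=P(\cdot\mid x)$. We will use the condition
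$$G_\lambda(P,\pi):=\int G_\lambda(p_x,\pi_x)\,P_{\mathbf X}(dx)\ \le\ \Lambda(\lambda):=\ln(1-\delta+\delta e^\lambda).\tag{2}$$
Define
$$\mathbf S^{\le}_P(\delta):=\inf\{\ell(\pi):\text{(2) holds for all }\lambda\ge0\},$$
$$\mathbf S^{=}_P(\delta):=\inf\{\ell(\pi):\text{(2) holds for all }\lambda\in\mathbb R\}.$$

**Theorem 1** *For every teacher and loss function the following hold.*

*(a) Every conservatively valid predictor satisfies, for every $P$,*
$$\mathbb E\,\mathrm{Loss}_n\ge n\,\mathbf S^\le_P(\delta)\ \text{ for all }n,\qquad\liminf_{n\to\infty}\frac{\mathrm{Loss}_n}{n}\ge\mathbf S^\le_P(\delta)\ \text{ a.s.}$$

*(b) There is a conservatively valid predictor such that $\mathrm{Loss}_n/n\to\mathbf S^\le_P(\delta)$ a.s. for every $P$.*

Call a teacher *revealing* if for each label $y$ there are a region $\Gamma_y\ni y$ and a signal $s_y$ such that $W(s_y\mid\Gamma_y,y')>0$ if and only if $y'=y$. Examples are a teacher who shows each label with a fixed positive probability, one who shows it only after an uncertain prediction, and one who reports only whether an error occurred.

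**Theorem 2** *For every revealing teacher and every loss function, both parts of Theorem 1 hold with "exactly valid" in place of "conservatively valid" and $\mathbf S^=_P$ in place of $\mathbf S^\le_P$. This version of part (a) holds for all teachers.*

**Remark** If $(\Gamma,s)$ determines the error, Lemma 4 below shows that $G_\lambda(P,\pi)$ is $\lambda$ times the error probability of $\pi$. For $\ell=\mathbb I\{|\Gamma|>1\}$ both formulas then give the success curve of Vovk (2004).

We next evaluate $\mathbf S_P^\le$ when $P$ is *noise-free*, that is, when almost every $p_x$ is a point mass. Fix a label $y$ and consider the regions $\Gamma\ni y$.

- A signal $s$ is *ordinary* for $\Gamma$ if $W(s\mid\Gamma,y)>0$.
- A label $y'\notin\Gamma$ is *hidden* by $\Gamma$ if $W(s\mid\Gamma,y')>0$ for some ordinary $s$.
- A distribution $m$ on $\mathbf Y\setminus\{y\}$ *threatens* $\Gamma$ if it gives positive mass to a label hidden by $\Gamma$.

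Put
$$\gamma(\Gamma,m):=\begin{cases}1/2&\text{if }W_m(s\mid\Gamma)>0\text{ for some }s\text{ not ordinary for }\Gamma,\\0&\text{if }W_m(\cdot\mid\Gamma)=W(\cdot\mid\Gamma,y),\\1/3&\text{otherwise.}\end{cases}$$
Let $\beta_y(\Gamma):=1$ if nothing threatens $\Gamma$, and otherwise let
$$\beta_y(\Gamma)=\min_{m\text{ threatening }\Gamma}\ \max_{\Gamma'\ni y}\ \gamma(\Gamma',m)\,\beta_y(\Gamma').\tag{3}$$
The right-hand side is a contraction in the maximum norm, so these equations have a unique solution. Each value is 0, or 1, or a half or a third of a larger value. Hence each nonzero value has the form $2^{-i}3^{-j}$ with integers $i,j\ge0$.

**Theorem 3** *Let $\ell=\mathbb I\{|\Gamma|>1\}$ and let $P$ be noise-free. Let $\beta$ be the maximum of $\beta_y(\{y\})$ over the labels of positive probability. There are $c,C>0$, depending only on $W$ and $P$, such that for all $\delta$*
$$c\,\delta^{1-\beta}\le1-\mathbf S^\le_P(\delta)\le C\,\delta^{1-\beta}.$$
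*Zero and every number $2^{-i}3^{-j}$ occur as $\beta$ for suitable $\mathbf Y$, $W$, and $P$.*

For example, $\beta=1/2$ if labels are lost with a probability in $(0,1)$. If instead they are replaced by uniformly random labels with such a probability, then $\beta=1/3$.

**Remark** Suppose the teacher shows the label when $|\Gamma|>1$ and is silent otherwise, and let $P$ be arbitrary. Suppose a rule satisfies (2) for $\lambda\ge0$ and is certain with probability $f\ge\delta$. In (1) take $e^\lambda=f/\delta$, and let $q$ be $(1-f)p_x$ plus $f$ times the uniform distribution. The ratio in (1) is at least $1-f$ for uncertain regions and at least $e^\lambda f/2$ for certain ones. Therefore
$$-f+f\ln\frac{f^2}{2\delta}\le\Lambda(\lambda)\le f,$$
so $f\le e\sqrt{2\delta}$. This gives the bound of 39% quoted in §1.

## 3. Construction of a Universal Valid Region Predictor

### 3.1 Preliminaries

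Since $\mathbf X$ is Borel, we may take $\mathbf X=[0,1]$. A *block* is a predictor for a fixed number of trials that uses each object only through its cell in some dyadic partition.

Validity of either kind is preserved when valid blocks are run one after another, each started afresh and each possibly chosen using the past. To see this, evaluate the $\nu$-conditional probability of $A$, given the errors so far, at the ends of the blocks. This is a supermartingale for increasing $A$ in the conservative case, and a martingale for all $A$ in the exact case.

An *idle* trial outputs $\emptyset$ with probability $\delta$ and $\mathbf Y$ otherwise. A *probing* trial excludes each label independently with probability $\delta$. We denote these distributions on regions by $a_{\rm idle}$ and $a_{\rm probe}$. Both err with probability $\delta$ whatever the label is.

A *design* consists of a dyadic partition, a distribution $P^\circ$ on the finite set $\mathbf Z$ of pairs (cell, label), and a rule $\pi$ on the cells. A trial following $\pi$ produces an error bit $b$ and an *observation* $o=(\text{cell},\Gamma,s)$. Let $\mu_P$ be the distribution of $(b,o)$ when the true distribution on $\mathbf Z$ is $P$. Let $O^\circ$ be the $o$-marginal of $\mu_{P^\circ}$. From a design we build blocks that are valid for all $P$ and efficient for $P^\circ$.

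### 3.2 Conservative Blocks

The parameters are $\eta>0$ and a large integer $N$. Distances are in the maximum norm.

1. For $L:=\lceil\sqrt N\rceil$ trials, toss a coin with probability $\delta$ of heads. On heads, follow $\pi$ and record $o$. On tails, output $\mathbf Y$. The *test* is passed if there are at least $\delta L/2$ heads and the empirical distribution of the records is within $\eta$ of $O^\circ$.
2. Play $N$ more trials. If the test failed, output $\mathbf Y$ throughout. Otherwise follow $\pi$ up to the first $t\ge t_0:=\lceil N^{1/4}\rceil$ at which the empirical distribution of the $t$ observations of this stage is farther than $2\eta$ from $O^\circ$. Output $\mathbf Y$ afterwards.

### 3.3 The Controller

Put $\sigma^2:=\delta(1-\delta)$. Suppose that the design and a function $\psi(o)$ satisfy
$$\mathbb E_{\mu_P}(b-\psi)=0\ \text{ for all }P,\qquad\mathbb E_{\mu_{P^\circ}}b=\delta,\qquad\mathbb E_{\mu_{P^\circ}}(b-\psi)^2\le\sigma^2.\tag{4}$$
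Fix a small $\varepsilon>0$. A *controlled trial with state $v$* does one of three things:

- with probability $1-\varepsilon$ it follows $\pi$;
- with probability $\varepsilon\delta+v$ it outputs $\emptyset$ and records a special observation $\langle1\rangle$;
- with probability $\varepsilon(1-\delta)-v$ it outputs $\mathbf Y$ and records $\langle0\rangle$.

Let $\mu_{P,v}$ be the resulting distribution of $(b,o)$. Let $\mathbb E^\circ$ and $\tilde O$ be the expectation and the $o$-marginal for $\mu_{P^\circ,0}$. Set $\psi(\langle b\rangle):=b$ and
$$J:=\psi(o)-\delta+\xi,$$
where $\xi$ is an independent fair sign times $\sqrt{\sigma^2-\mathbb E^\circ(b-\psi)^2}$.

Then $\mathbb E^\circ J=0$ and $\mathbb E^\circ(J-(b-\delta))^2=\sigma^2$. Consequently,
$$\kappa:=\mathbb E^\circ(J;b=1)=-\mathbb E^\circ(J;b=0)=\tfrac12\mathbb E^\circ J^2>0.\tag{5}$$
Here $\mathbb E(J;B)$ means $\mathbb E(J\,\mathbb I_B)$. The inequality is strict because $\psi$ is not constant.

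Put
$$T:=N^{0.9},\qquad w:=N^{-0.42},\qquad h(P):=\max_{z\in\mathbf Z}\left|\sqrt{P(z)}-\sqrt{P^\circ(z)}\right|.$$
The *controller* plays $N$ trials. It also uses $L:=\lfloor\varepsilon N\rfloor$ *samples*, which are extra independent draws from $P$. In §5.4 we obtain them from probing trials.

1. Let $\hat P$ be the empirical distribution of the samples. The *test* is passed if $Lh(\hat P)^2\le\ln(2|\mathbf Z|/\varepsilon)$. If it fails, all $N$ trials are idle.
2. Draw $v_0$ from the normal distribution with mean 0 and variance $\kappa/T$.
3. After $t<N$ controlled trials, *stop* if $|v_t|>w$ or if the count of some observation $o$ differs from $t\tilde O(o)$ by more than $T$. Otherwise play a controlled trial with state $v_t$ and set $v_{t+1}:=v_t-J_{t+1}/T$.
4. All trials after a stop are idle.

The controller is only approximately valid. A correction in §5.4 makes it exactly valid.

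### 3.4 Universal Predictor

Fix the kind of validity. A block with a given partition and length is described by finitely many probabilities, and its expected loss is continuous in them. For each partition and length choose a countable dense set of valid blocks. List all the chosen blocks as $B_1,B_2,\dots$.

A *round of type $j$* runs each of $B_1,\dots,B_j$ exactly $j$ times. It then repeats the one with the smallest observed loss per trial; the loss is observable because it depends only on the region. The round has a deterministic length, chosen so that the comparison occupies at most a fraction $1/j$ of it and the remainder is divisible by the lengths of $B_1,\dots,B_j$.

The universal predictor plays rounds of types $1,2,\dots$ in order. It repeats each type so many times that every round of type $j\ge2$ is no longer than the square root of the time preceding it.

## 4. Fine Details of Prediction with a Teacher

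Given $p$ and $a$, draw $y\sim p$ and $\Gamma\sim a$ independently, and then $s\sim W(\cdot\mid\Gamma,y)$. Put $b:=\mathbb I\{y\notin\Gamma\}$. Conditional expectations given $y$ make sense for all labels and do not depend on $p$.

The next lemma shows that $G_\lambda$ is the least expected value of an observable bound on $\lambda b$, where the bound is required to hold in the sense of exponential moments.

**Lemma 4** *With $\psi$ ranging over the real functions of $(\Gamma,s)$,*
$$G_\lambda(p,a)=\inf_\psi\left(\mathbb E\psi+\ln\max_y\mathbb E(e^{\lambda b-\psi}\mid y)\right).$$
*The function $G$ is convex in $a$ and upper semicontinuous in $(\lambda,p,a)$. It satisfies $G_\lambda\ge\lambda\mathbb Eb$ and*
$$G_\lambda\le\lambda(1-a(\mathbf Y))\ \text{ for }\lambda\ge0,\qquad G_\lambda\le\lambda a(\emptyset)\ \text{ for }\lambda\le0.\tag{6}$$

Thus $H_\lambda:=G_\lambda-\lambda\mathbb Eb$ lies in $[0,|\lambda|]$. Call $\psi$ *unbiased* if $\mathbb E(b-\psi\mid y)=0$ for all $y$. Let $V(p,a)$ be the minimum of $\mathbb E(b-\psi)^2$ over the unbiased $\psi$.

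**Lemma 5** *Suppose the teacher is revealing and $a$ is strictly positive. Then $H_\lambda(p,a)\le C\lambda^2$, where $C$ depends only on $W$ and a lower bound for $a$. Moreover,*
$$\limsup_{(\lambda,p',a')\to(0,p,a)}\frac{H_\lambda(p',a')}{\lambda^2}\le\frac{V(p,a)}2\le\liminf_{\lambda\to0}\frac{H_\lambda(p,a)}{\lambda^2}.$$

Theorems 1 and 2 rest on three propositions.

**Proposition 6** *Part (a) of Theorem 1 and its version for exact validity hold for every teacher.*

**Proposition 7** *For every teacher, $P$, and $\varepsilon>0$ there is a conservatively valid block whose expected loss per trial under $P$ is at most $\mathbf S^\le_P(\delta)+\varepsilon$.*

**Proposition 8** *For every revealing teacher, $P$, and $\varepsilon>0$ there is an exactly valid block whose expected loss per trial under $P$ is at most $\mathbf S^=_P(\delta)+\varepsilon$.*

Let us deduce part (b) of the theorems. The predictor of §3.4 is valid by §3.1. By the propositions, the infimum over $i$ of the expected loss per trial of $B_i$ is the relevant value $\mathbf S$. By Hoeffding's inequality, the expected loss per trial of a round of type $j$ tends to $\mathbf S$ as $j\to\infty$.

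The rounds are independent. If the $k$th has length $l_k$ and ends at time $t_k$, then $l_k\le\sqrt{t_k}$ eventually. Hence $l_k/t_k\to0$, and $\sum l_k^2/t_k^2$ converges by comparison with $\sum l_k/t_k^{3/2}$. Kolmogorov's strong law gives $\mathrm{Loss}_n/n\to\mathbf S$ a.s.

## 5. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\mathrm{KL}$ for the Kullback–Leibler divergence, and
$$D(r):=\sup_\lambda(\lambda r-\Lambda(\lambda))$$
for the divergence of Bernoulli$(r)$ from Bernoulli$(\delta)$.

### 5.1 Proofs of Lemmas 4 and 5

**Proof of Lemma 4** For $o=(\Gamma,s)$ let $O(o):=a(\Gamma)W_p(s\mid\Gamma)$. Let $M_q(o)$ be $a(\Gamma)$ times the numerator in (1), and write $M_y$ when $q$ is concentrated at $y$. Jensen's inequality gives
$$\Phi_\lambda(p,a,q)-\mathbb E\psi\le\ln\sum_oM_q(o)e^{-\psi(o)}\le\ln\max_y\mathbb E(e^{\lambda b-\psi}\mid y).$$

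Conversely, let $q$ be a maximizer. Differentiating towards each vertex $y$ of the simplex gives
$$\sum_{o:\,O(o)>0}O(o)\frac{M_y(o)}{M_q(o)}\le1.$$
Take $\psi=\ln(M_q/O)$ where $O>0$, and let $\psi\to+\infty$ elsewhere. This proves the formula.

As an infimum of continuous functions, $G$ is upper semicontinuous. It is also the supremum of (1) over strictly positive $q$, and so is convex in $a$. The lower bound follows from $q=p$ and Jensen's inequality. For (6) take $\psi=\lambda\mathbb I\{\Gamma\ne\mathbf Y\}$ and $\psi=\lambda\mathbb I\{\Gamma=\emptyset\}$, respectively. ∎

**Proof of Lemma 5** Every function of $y$ can be written as $\mathbb E(\chi\mid y)$ with $\chi$ supported on the revealing pairs $(\Gamma_y,s_y)$. In particular, unbiased functions exist.

Let $\psi$ be unbiased and choose such a $\chi$ with $\mathbb E(\chi\mid y)=\mathbb E((b-\psi)^2\mid y)$. For $|\lambda|\le1$,
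$$\mathbb E\left(e^{\lambda(b-\psi)-\lambda^2\chi/2}\mid y\right)=1+O(|\lambda|^3).$$
So Lemma 4 gives
$$H_\lambda\le\tfrac12\lambda^2\mathbb E(b-\psi)^2+O(|\lambda|^3),$$
with a constant depending only on $W$ and on bounds for $\psi$ and $1/a$.

Taking $\psi$ supported on the revealing pairs proves $H_\lambda\le C\lambda^2$ for $|\lambda|\le1$; for larger $|\lambda|$ use $H_\lambda\le|\lambda|$. For the bound on the upper limit, take the optimal $\psi$ for $(p,a)$. Change it by $o(1)$ on the revealing pairs to make it unbiased for $a'$.

For the lower limit, choose $\psi_\lambda$ with $\max_y\mathbb E(e^{\lambda b-\psi_\lambda}\mid y)=1$ and $\mathbb E\psi_\lambda\le G_\lambda+|\lambda|^3$. Put $\zeta:=b-\psi_\lambda/\lambda$. For each $y$,
$$0\le\mathbb E(e^{\lambda\zeta}-1-\lambda\zeta\mid y)\le-\lambda\mathbb E(\zeta\mid y).$$
The $p$-average of the right-hand side is at most $H_\lambda+|\lambda|^3=O(\lambda^2)$. Hence, as $\lambda\to0$, $\zeta$ stays bounded on outcomes of positive probability, and $\mathbb E(\zeta\mid y)\to0$ whenever $p(y)>0$.

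On the pairs $(\Gamma,s)$ of positive probability, a suitable subsequential limit $\psi$ of $\psi_\lambda/\lambda$ is therefore unbiased for these $y$ and satisfies
$$\tfrac12\mathbb E(b-\psi)^2\le\liminf_{\lambda\to0}H_\lambda/\lambda^2.$$
Extend $\psi$ by zero. If $p(y)=0$, the pair $(\Gamma_y,s_y)$ has probability zero, so the bias at $y$ can be removed there without changing $\mathbb E(b-\psi)^2$. ∎

### 5.2 Proof of Proposition 6

Let $\lambda\ge0$ in the conservative case and $\lambda\in\mathbb R$ in the exact case. Let $\mathbf S$ be the corresponding value. Validity implies
$$\mathbb E\exp\left(\lambda\sum_{i\le n}\mathrm{err}_i\right)\le e^{n\Lambda(\lambda)}$$
under every distribution of the examples.

Let $x\mapsto q_x$ be measurable and take finitely many strictly positive values. Let $R_i$ be the ratio in (1), evaluated at $p_{x_i},q_{x_i},\Gamma_i,s_i$. Apply the last inequality to the distribution $P_{\mathbf X}(dx)q_x(y)$ and sum out the labels. Predictor's kernels do not involve the labels, so discarding the histories that are impossible under $P$ gives
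$$\mathbb E_P\prod_{i\le n}R_i\le e^{n\Lambda(\lambda)}.\tag{7}$$

Given the past, the kernel at trial $i$ is a rule $\pi^i$. The conditional expectation of $\ln R_i$ is $\Psi(\pi^i)$, where
$$\Psi(\pi):=\int\Phi_\lambda(p_x,\pi_x,q_x)\,P_{\mathbf X}(dx).$$
This functional is linear in $\pi$ and has bounded coefficients. Its supremum over our maps $x\mapsto q_x$ is $G_\lambda(P,\pi)$. Indeed, we can maximize pointwise over growing finite subsets of a countable dense set of $q$ and use monotone convergence.

Put $\bar\pi^n:=\frac1n\sum_{i\le n}\pi^i$. By (7) and Jensen's inequality, $\Psi(\mathbb E\bar\pi^n)\le\Lambda(\lambda)$ for every choice of $\lambda$ and $q$. So the rule $\mathbb E\bar\pi^n$ satisfies (2). Its loss is $\mathbb E\,\mathrm{Loss}_n/n$, which proves the first assertion.

Next, (7), Markov's inequality, and the Borel–Cantelli lemma give $\limsup\frac1n\sum_{i\le n}\ln R_i\le\Lambda(\lambda)$ a.s. The conditional second moments of $\ln R_i$ are bounded. By the martingale strong law,
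$$\limsup_{n\to\infty}\Psi(\bar\pi^n)\le\Lambda(\lambda)\quad\text{a.s.}$$

The rules of loss at most $\mathbf S-\varepsilon$ form a weakly compact set in $L^2(P_{\mathbf X})$. This set is covered by weakly open sets $\{\Psi>\Lambda(\lambda)+\eta\}$ with $\eta>0$, and hence by finitely many of them. Therefore $\ell(\bar\pi^n)>\mathbf S-\varepsilon$ eventually, a.s. Finally, $\mathrm{Loss}_n/n-\ell(\bar\pi^n)\to0$ a.s. by the same strong law. ∎

### 5.3 Proof of Proposition 7

Consider a design. For a distribution $Q$ of $(b,o)$, let $Q_o$ be its $o$-marginal and put
$$r(Q):=Q\{b=1\},\qquad I(Q):=\min_P\mathrm{KL}(Q\,\|\,\mu_P).$$
The function $I$ is lower semicontinuous, because KL is and $P$ ranges over a compact set.

**Lemma 9** *(i) If $Q_o=O^\circ$, then $I(Q)\ge\lambda r(Q)-G_\lambda(P^\circ,\pi)$ for all $\lambda$.*

*(ii) In $t$ independent draws from any $\mu_P$, the probability that the errors form a given pattern $\mathbf b$ with $k$ ones, and that the empirical distribution of the observations lies in a set $U$, is at most*
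$$(t+1)^C\,\nu(\mathbf b)\exp\Bigl(t\sup\{D(k/t)-I(Q):Q_o\in U,\ r(Q)=k/t\}\Bigr).$$

**Proof** (i) Apply Lemma 4 in each cell. It gives $\psi(o)$ such that $\mathbb E_{\mu_P}e^{\lambda b-\psi}\le1$ for all $P$ and the $O^\circ$-mean of $\psi$ is arbitrarily close to $G_\lambda(P^\circ,\pi)$. Jensen's inequality then gives $\mathrm{KL}(Q\|\mu_P)\ge\mathbb E_Q(\lambda b-\psi)$.

(ii) We use the method of types (Cover and Thomas, 2006, §11.1). There are at most $(t+1)^C$ empirical distributions $Q$, and each has probability at most $e^{-t\,\mathrm{KL}(Q\|\mu_P)}$. The $\nu$-probability of $k$ ones is at least $e^{-tD(k/t)}/(t+1)$. By exchangeability, both probabilities are shared equally among the patterns with $k$ ones. ∎

*Choice of the design.* Take a rule that satisfies (2) for $\lambda\ge0$ and has loss at most $\mathbf S^\le_P(\delta)+\varepsilon$. Mix it with the constant prediction $\mathbf Y$, given weight $\varepsilon$. By Lemma 4, the new rule has $G_\lambda\le(1-\varepsilon)\Lambda(\lambda)$ for $\lambda\ge0$.

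For each $r\in[\delta,1]$, some $\lambda>0$ satisfies
$$\lambda r-(1-\varepsilon)\Lambda(\lambda)>D(r).$$
Take $\lambda$ small if $r=\delta$, large if $r=1$, and the maximizer defining $D(r)$ otherwise. By compactness, finitely many $\lambda$ suffice, with a uniform margin.

Now average $p_x$ and the rule over the cells of finer and finer dyadic partitions. The averages converge almost everywhere by the martingale convergence theorem. Upper semicontinuity and Fatou's lemma give a design, with $P^\circ$ induced by $P$, such that $\ell(\pi)\le\mathbf S_P^\le(\delta)+2\varepsilon$ and
$$\sup_\lambda\bigl(\lambda r-G_\lambda(P^\circ,\pi)\bigr)>D(r)\qquad\text{for all }r\in[\delta,1].$$

By Lemma 9(i), the compact set $\{Q:r(Q)\ge\delta,\ I(Q)\le D(r(Q))\}$ contains no $Q$ with $Q_o=O^\circ$. So we can choose $\eta$ such that the closed ball $U$ of radius $3\eta$ about $O^\circ$ satisfies
$$Q_o\in U,\quad r(Q)\ge\delta\quad\Longrightarrow\quad I(Q)>D(r(Q)).\tag{8}$$

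Use the block of §3.2 with this $\eta$. Under $P^\circ$, Hoeffding's inequality shows that, with probability tending to 1, the test is passed and $\pi$ is followed to the end. The expected loss per trial therefore tends to $\ell(\pi)$ as $N\to\infty$.

*Validity.* Now let $P$ be any distribution on $\mathbf Z$. The errors of the first stage are bounded by the coins, which have distribution $\nu$. It thus suffices to prove that, given the coins, the errors of the second stage are dominated by $\nu$.

If the $o$-marginal of $\mu_P$ is in $U$, then (8) and $I(\mu_P)=0$ give $r(\mu_P)<\delta$. The errors are then bounded by independent bits with mean less than $\delta$, and we are done.

Otherwise the test is passed with conditional probability at most $2e^{-c\sqrt N}$. Let $A\subseteq\{0,1\}^N$ be increasing. We may assume that $A$ does not contain the zero pattern, so $A$ can occur only if the test is passed. Given this, we split $A$ according to the last trial $t$ at which $\pi$ is followed.

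The term $t=t_0$ is at most $\delta^{-t_0}\nu(A)$, since it vanishes unless $A$ contains all patterns beginning with $t_0$ ones.

For $t>t_0$ and large $N$, the empirical distribution of the first $t$ observations is in $U$. Let $\alpha(k)$ be the fraction of patterns of length $t$ with $k$ ones that belong to $A$ when padded with zeros. It is non-decreasing in $k$. Put $k_0:=\lceil\delta t\rceil$.

- By (8) and Lemma 9(ii), the patterns with $k\ge k_0$ contribute at most $(t+1)^C\nu(A)$.
- By exchangeability of independent draws from $\mu_P$, those with $k<k_0$ contribute at most $\alpha(k_0)$. This is at most $C(t+1)\nu(A)$, because the $\nu$-probability of $k_0$ ones is at least $c/(t+1)$.

The conditional probability of $A$ is therefore at most
$$2e^{-c\sqrt N}\left(\delta^{-t_0}+N^C\right)\nu(A).$$
For large $N$ this does not exceed $\nu(A)$, uniformly in $P$ and $A$. Since $\varepsilon$ was arbitrary, the proposition follows. ∎

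### 5.4 Proof of Proposition 8

We first pass to a design. We then show that the controller is nearly exact, and finally correct it using few samples.

**Lemma 10** *Suppose the teacher is revealing and $\varepsilon>0$. There is a design, with $P^\circ$ induced by $P$, that satisfies (2) for all real $\lambda$, admits a function $\psi$ satisfying (4), and has $\ell(\pi)\le\mathbf S^=_P(\delta)+4\varepsilon$.*

**Proof** We may assume $\varepsilon<1/2$. Put $\Lambda_0(\lambda):=\Lambda(\lambda)-\lambda\delta$. Then $\Lambda_0(\lambda)\ge c\min(\lambda^2,|\lambda|)$, and $\Lambda_0(\lambda)\sim\sigma^2\lambda^2/2$ as $\lambda\to0$. A rule satisfies (2) for all $\lambda$ if and only if its error probability is $\delta$ and $\int H_\lambda\,dP_{\mathbf X}\le\Lambda_0(\lambda)$ for all $\lambda$.

Take such a rule of loss at most $\mathbf S^=_P(\delta)+\varepsilon$. Mix in $a_{\rm idle}$ with weight $\varepsilon$ and $a_{\rm probe}$ with a much smaller positive weight. We have $H_\lambda(p,a_{\rm idle})=0$, and $H_\lambda(p,a_{\rm probe})\le C\Lambda_0(\lambda)$ by Lemma 5. By convexity, the resulting rule $\pi'$ has error probability $\delta$ and satisfies
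$$\int H_\lambda(p_x,\pi'_x)\,P_{\mathbf X}(dx)\le(1-\varepsilon/2)\Lambda_0(\lambda).\tag{9}$$
By Lemma 5 and Fatou's lemma, $\int V(p_x,\pi'_x)\,P_{\mathbf X}(dx)\le(1-\varepsilon/2)\sigma^2$.

Average $p_x$ and $\pi'_x$ over the $j$th dyadic partition, using $a_{\rm probe}$ on null cells. Mix in $\emptyset$ or $\mathbf Y$, with weight tending to zero, to restore the error probability $\delta$. The resulting pairs $(p^j_x,\pi^j_x)$ converge to $(p_x,\pi_x')$ almost everywhere, and the $\pi^j_x$ are uniformly bounded below for large $j$.

Suppose that for infinitely many $j$ there is a $\lambda_j$ with
$$\int H_{\lambda_j}(p^j_x,\pi^j_x)\,P_{\mathbf X}(dx)>\Lambda_0(\lambda_j).$$
The $\lambda_j$ are nonzero. They are bounded, by (6) and the inequality $\Lambda(\lambda)\ge\max(\lambda+\ln\delta,\ln(1-\delta))$. Pass to a convergent subsequence.

If the limit is nonzero, upper semicontinuity and Fatou's lemma contradict (9). If it is zero, divide by $\lambda_j^2$. Lemma 5 and Fatou's lemma then give $\int V(p_x,\pi_x')\,P_{\mathbf X}(dx)\ge\sigma^2$, again a contradiction.

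Hence the $j$th design satisfies (2) when $j$ is large. Applying Lemma 5 in each of its cells gives (4). ∎

Fix this design and $\varepsilon$. From now on $P$ ranges over all distributions on $\mathbf Z$, and $h=h(P)$. Constants do not depend on $N$, $P$, or the pattern $\mathbf b\in\{0,1\}^N$. Let $\nu(\mathbf b)F_{\mathbf b}(P)$ be the probability that the controller's errors form the pattern $\mathbf b$.

**Lemma 11** *As $N\to\infty$, uniformly in $P$ and $\mathbf b$,*
$$F_{\mathbf b}(P)\le1+o(1),\qquad|F_{\mathbf b}(P)-1|\le Ce^{-cNh^2}.\tag{10}$$
*Under $P^\circ$ the controller's expected loss per trial is at most $\ell(\pi)+2\varepsilon+o(1)$.*

**Proof** KL dominates the squared Hellinger distance, so Chernoff's bound gives, for each $z$,
$$\mathbb P\left\{\left|\sqrt{\hat P(z)}-\sqrt{P(z)}\right|\ge t\right\}\le2e^{-Lt^2}.$$
Hence the probability $A(P)$ of passing the test satisfies
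$$A(P^\circ)\ge1-\varepsilon,\qquad A(P)\le Ce^{-c_1Nh^2}$$
for some $c_1>0$.

Condition on passing, and let $\tau$ be the number of controlled trials. Then $F_{\mathbf b}=1-A+AR$, where
$$R:=\sum_{t=0}^N\frac{\mathbb P\{\text{the first errors are }b_1,\dots,b_t,\ \tau=t\}}{\nu(b_1,\dots,b_t)}.\tag{11}$$
Put $h_1:=N^{-1/2}\ln N$. For (10) it suffices to prove that $R\le1+o(1)$ when $h\le h_1$, and that $R\le e^{c_1Nh^2/2}$ when $h>h_1$.

*Step 1: an almost invariant density.* Put $\Delta:=\mu_{P,0}\{b=1\}-\delta=O(h)$, and change the state variable to $u:=v+\Delta$. By (4),
$$\mu_{P,v}\{b=1\}=\delta+u,\qquad\mathbb E_{P,v}J=u.\tag{12}$$
Consider one controlled trial with error bit $b$. After division by $\nu(b)$, it transforms a density $f$ of $u$ into
$$(\mathcal A_bf)(u):=\frac1{\nu(b)}\,\mathbb E_\xi\sum_o\mu_{P,\,v+J/T}(b,o)\,f(u+J/T).$$

We work on $|v|\le2w$ and put $\varrho:=w+h$, so that $u=O(\varrho)$ and $1/T\le\varrho^2$. Let $\varphi_0$ be the normal density with mean 0 and variance $\kappa/T$. Then
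$$\frac{\varphi_0(u+J/T)}{\varphi_0(u)}=1-\frac{uJ}\kappa+\frac{J^2}{2\kappa}\left(\frac{u^2}\kappa-\frac1T\right)+O(\varrho^3).$$
We also have
$$\mu_{P,v+J/T}(b,o)-\mu_{P,v}(b,o)=(2b-1)\frac JT\,\mathbb I\{o=\langle b\rangle\}.$$

By (12) and (5), the first-order terms of $\nu(b)\mathcal A_b\varphi_0/\varphi_0$ are $(2b-1)u$ and $-(2b-1)u$, and they cancel. What remains is
$$\nu(b)\frac{(\mathcal A_b\varphi_0)(u)}{\varphi_0(u)}=\nu(b)+k_b(u)+O(\varrho^3),$$
where
$$k_b(u):=-\frac u\kappa\bigl(\mathbb E_{P,v}(J;b)-\mathbb E^\circ(J;b)\bigr)+\frac{\mathbb E^\circ(J^2;b)}{2\kappa}\left(\frac{u^2}\kappa-\frac1T\right)+\frac{|b-\delta|}T.$$
Here "$;b$" restricts an expectation to the given value of the error bit. By (12) and (5) again,
$$k_0(u)+k_1(u)=-\frac{u^2}\kappa+\left(\frac{u^2}\kappa-\frac1T\right)+\frac1T=0.$$
This is the identity for which the noise $\xi$ was chosen.

The polynomial $k_1$ is $O(\varrho^2)$ and its derivative is $O(\varrho)$. Put
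$$\varphi(u):=\varphi_0(u)\exp\left(-\frac T\kappa\int_0^uk_1\right)=\varphi_0(u)\,e^{O(T\varrho^3)}.$$
Replacing $\varphi_0$ by $\varphi$ adds to our expansion the term $-k_1(u)\mathbb E^\circ(J;b)/\kappa=-k_b(u)$, up to $O(\varrho^3)$. Therefore, for both values of $b$,
$$\mathcal A_b\varphi\le(1+C\varrho^3)\varphi.$$

On $|v_0|\le w$, the initial density of $u$ is $\varphi_0(u-\Delta)\le\varphi_0(u)e^{CT(wh+h^2)}$. Stopping only removes mass, and $|v_t|\le2w$ for $1\le t\le\tau$. By induction, for $t\ge1$ the density of $u_t$ on the event $\{\text{errors }b_1,\dots,b_t,\ \tau\ge t\}$ is at most
$$\nu(b_1,\dots,b_t)\,\Theta\,\varphi_0(u),\qquad\Theta:=\exp\bigl(C(Nw^3+Nh^3+Twh+Th^2)\bigr).\tag{13}$$

*Step 2: $h\le h_1$.* Here $\Theta=1+o(1)$ and $|\Delta|\le w/2$. By (13), the term $t=N$ in (11) is at most $1+o(1)$. A stop caused by $|v_t|>w$ implies $|u_t|>w/2$. Such stops, including the one at $t=0$, contribute at most $CNe^{-cTw^2}=o(1)$.

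It remains to treat stops caused by the count of some observation $o$. Fix $\mathbf b$, and consider a reference model in which the observations $o_i$ are independent with distributions $\mu_{P,0}(\cdot\mid b_i)$. Since $\Delta=O(w)$, for $|v|\le w$ we have
$$\frac{\mu_{P,v}(b,o)}{\nu(b)}\le(1+Cw)\,\mu_{P,0}(o\mid b).$$
So the contribution of any event to (11) is at most $e^{CNw}$ times its reference probability.

Since $\kappa\ne0$, we can choose $c_o$ so that
$$X_i:=\mathbb I\{o_i=o\}-\tilde O(o)-c_oJ_i$$
has $\mathbb E^\circ$-conditional mean zero given either value of the error bit. In the reference model the $X_i$ are independent and bounded, with means $O(h)$.

At a stop at time $t\ge1$ we have $|\sum_{i\le t}J_i|=T|v_t-v_0|\le3Tw$. If the stop is caused by the count of $o$, it follows that $|\sum_{i\le t}X_i|\ge T/2$. By Hoeffding's inequality, all such stops contribute at most
$$CN\exp\left(CN^{0.58}-cN^{0.8}\right)=o(1).$$

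Thus $R\le1+o(1)$. Averaging the bounds for the stops over $\mathbf b\sim\nu$ also gives $\mathbb P\{\tau<N\}=o(1)$ under $P^\circ$. This proves the assertion about the loss.

*Step 3: $h_1<h\le h_2$, for a small constant $h_2$.* By (13), $R\le1+N\Theta$. The quantities $\ln N$, $Nw^3$, $Twh$, and $Th^2$ are all $o(Nh^2)$. Choose $h_2$ so that $CNh^3\le c_1Nh^2/4$ in (13). Then $R\le e^{c_1Nh^2/2}$ for large $N$.

*Step 4: $h>h_2$.* It suffices to prove $R\le e^{o(N)}$ uniformly. Lemma 9 applies equally to the family $\mu_{P,0}$, with $I$ defined accordingly. In the proof of its part (i), give $\psi$ the value $\lambda b$ at $\langle b\rangle$. Since
$$(1-\varepsilon)G_\lambda(P^\circ,\pi)+\varepsilon\lambda\delta\le\Lambda(\lambda)\quad\text{for all }\lambda,$$
we obtain $I(Q)\ge D(r(Q))$ whenever $Q_o=\tilde O$. By semicontinuity and compactness, $D(r(Q))-I(Q)\le o(1)$ uniformly as $Q_o\to\tilde O$.

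If $\tau=t\ge N^{0.95}$, the empirical distribution of the observations is within $(T+1)/t=o(1)$ of $\tilde O$. Also $\mu_{P,v}\le(1+Cw)\mu_{P,0}$ for $|v|\le w$. By Lemma 9(ii), each such term of (11) is at most $e^{o(N)}$. Each earlier term is at most $1/\nu(b_1,\dots,b_t)\le e^{CN^{0.95}}$. ∎

The correction will use an unbiased estimate of $F_{\mathbf b}(P)$. The next lemma controls that estimate for every sample. Below, $\|\cdot\|$ is the supremum norm over $P$.

**Lemma 12** *Let $F(P)=\mathbb E_Pf(z_1,\dots,z_n)$, where the $z_j$ are independent draws from $P$, $f\ge0$, and $\|F\|\le2$. For $M\ge2n$, let $g(K)$ be the conditional expectation of $f$ given that $z_1,\dots,z_M$ have the vector of counts $K$; it does not depend on $P$.*

*(i) For every $\eta>0$ there is $C_\eta$ such that $|g(K)-F(K/M)|\le\eta$ whenever $M\ge C_\eta n$.*

*(ii) There are $C_0$ and a bounded function $\omega$, with $\omega(0)=\omega(0+)=0$, such that $|g(K)-1|\le\omega(\|F-1\|)$ whenever $M\ge C_0n$.*

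*Apart from $\eta$, the constants and $\omega$ depend only on $|\mathbf Z|$.*

**Proof** All expectations in this proof are under $K/M$. Let $z^*$ have the largest count. For $\theta\in[-\pi,\pi]^{\mathbf Z}$ with $\theta(z^*)=0$, and for a constant $\alpha\in[0,2]$, put
$$V_\theta:=\mathbb E\theta(z_1)^2,\qquad S:=\sum_{j\le n}\bigl(\theta(z_j)-\mathbb E\theta(z_1)\bigr),\qquad\phi_\theta(\zeta):=\mathbb E\bigl[(f-\alpha)e^{\zeta S}\bigr].$$

Since $z^*$ has probability at least $1/|\mathbf Z|$, we have $|\mathbb Ee^{i\theta(z_1)}|^2\le1-cV_\theta$. Fourier inversion of the indicator of the counts gives, for some $c_2>0$,
$$|g(K)-\alpha|\,\mathbb P(K)\le C\int|\phi_\theta(i)|\,e^{-2c_2MV_\theta}\,d\theta.$$
Stirling's formula and direct integration give, respectively,
$$\mathbb P(K)\ge c\prod_{z\ne z^*}(1+K_z)^{-1/2},\qquad\int e^{-c_2MV_\theta}d\theta\le C\prod_{z\ne z^*}(1+K_z)^{-1/2}.$$
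Hence
$$|g(K)-\alpha|\le C\sup_\theta|\phi_\theta(i)|\,e^{-c_2MV_\theta}.\tag{14}$$

For real $\zeta$, exponential tilting gives $\mathbb E[fe^{\zeta S}]=F(P_\zeta)\,\mathbb Ee^{\zeta S}$ for some distribution $P_\zeta$. Taylor's formula gives $\mathbb Ee^{\zeta S}\le e^{B_tnV_\theta}$ for real $|\zeta|\le t$, where $B_t$ depends only on $t$.

For (i), take $\alpha=F(K/M)$, so that $\phi_\theta(0)=0$. For every $t>0$,
$$|\phi_\theta(i)|\le\mathbb E\bigl[(f+2)|S|\bigr]\le\frac1t\mathbb E\bigl[(f+2)(e^{tS}+e^{-tS})\bigr]\le\frac8te^{B_tnV_\theta}.$$
Choose $t$ large, and then use (14) with $M\ge B_tn/c_2$.

For (ii), take $\alpha=1$. The analytic function $e^{-B_2nV_\theta}\phi_\theta$ is bounded by 3 on the disc $|\zeta|\le2$, and by $\|F-1\|$ on its real diameter. By Montel's theorem and the identity theorem, the value at $i$ of such a function tends to zero, uniformly, with its bound on the diameter. Now use (14) with $M\ge B_2n/c_2$. ∎

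*The correction.* Apply Lemma 12 to $F_{\mathbf b}$ with $n=L+N$. Here $f$ is the conditional probability of $\mathbf b$ given the samples and the examples, divided by $\nu(\mathbf b)$. Take $M$ to be a sufficiently large fixed multiple of $N$. By (10) and Lemma 12(i), for large $N$ the resulting functions $g_{\mathbf b}$ satisfy
$$0\le(1-\varepsilon)g_{\mathbf b}(K)\le1,\qquad\sum_{\mathbf b}\nu(\mathbf b)g_{\mathbf b}(K)=1,\qquad\mathbb E_Pg_{\mathbf b}(K)=F_{\mathbf b}(P).\tag{15}$$

We claim that
$$\sum_{\mathbf b}\nu(\mathbf b)\,\|F_{\mathbf b}-1\|\to0.\tag{16}$$
The $\nu$-mean of $F_{\mathbf b}(P)$ is 1. So the first bound in (10) gives $\sum_{\mathbf b}\nu(\mathbf b)|F_{\mathbf b}(P)-1|\to0$, uniformly in $P$.

By (15) and the Hellinger bound on the variation distance between product measures,
$$|F_{\mathbf b}(P)-F_{\mathbf b}(P')|\le C\sqrt N\max_z\left|\sqrt{P(z)}-\sqrt{P'(z)}\right|.$$
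In this metric the set $\{h\le B/\sqrt N\}$ has an $\eta/\sqrt N$-net whose size is bounded independently of $N$. Outside this set, the second bound in (10) applies. The upper limit in (16) is therefore at most $C\eta+Ce^{-cB^2}$. Letting $\eta\to0$ and $B\to\infty$ proves the claim.

By (15),
$$\nu_K(\mathbf b):=\nu(\mathbf b)\bigl(1-(1-\varepsilon)g_{\mathbf b}(K)\bigr)$$
is a non-negative measure of mass $\varepsilon$. Let $\nu_*:=\min_K\nu_K$, and denote its mass by $\varepsilon-\varepsilon_N$. By (16) and Lemma 12(ii), $\varepsilon_N\to0$.

Predictor can produce any pattern of errors at will, by outputting $\emptyset$ and $\mathbf Y$. The *corrected controller* acts as follows:

- with probability $1-\varepsilon$ it runs the controller;
- with probability $\varepsilon-\varepsilon_N$ it produces a pattern drawn from the normalized $\nu_*$;
- with probability $\varepsilon_N$ it takes $M$ samples, finds their counts $K$, and produces a pattern drawn from $(\nu_K-\nu_*)/\varepsilon_N$.

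Under every $P$, the probability of the pattern $\mathbf b$ is
$$(1-\varepsilon)\nu(\mathbf b)F_{\mathbf b}(P)+\mathbb E_P\,\nu_K(\mathbf b)=\nu(\mathbf b).$$
For large $N$, the expected number of samples used is at most $L+\varepsilon_NM\le2\varepsilon N$. The expected loss per trial under $P^\circ$ is at most $\ell(\pi)+4\varepsilon$. Fix such an $N$.

*The supply of samples.* Put $c_y:=a_{\rm probe}(\Gamma_y)W(s_y\mid\Gamma_y,y)$ and $c_*:=\min_yc_y>0$. When a probing trial results in $(\Gamma_y,s_y)$, accept the pair (cell, $y$) with probability $c_*/c_y$. Every example is then accepted with probability $c_*$, and acceptance implies that no error was made. Hence, given the errors and the acceptance indicators, the accepted pairs are independent draws from $P$.

Alternate between probing until $M$ unused samples are in stock and running the corrected controller. The values in stock are independent of the earlier errors, the starting times, and the samples already used. Given these, each probing trial and each run has errors distributed as $\nu$. By the martingale argument of §3.1, this predictor is exactly valid.

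Its first $n$ trials form a block. At most $n/N+1$ runs start in this block. By Wald's identity, its expected number of probing trials is at most
$$\frac{M+2\varepsilon(n+N)}{c_*}.$$
For large $n$, its expected loss per trial under $P^\circ$ is therefore at most $\ell(\pi)+(5+2/c_*)\varepsilon$. Since $c_*$ depends only on $W$ and $\delta$, and $\varepsilon$ was arbitrary, Lemma 10 completes the proof. ∎

### 5.5 Proof of Theorem 3

Fix a label $y$ of positive probability. Write $\mathbf 1_y$ for the point mass at $y$, and $\beta(\Gamma)$ for $\beta_y(\Gamma)$. Constants do not depend on $\delta$.

*Upper bound.* A rule satisfying (2) for $\lambda\ge0$ errs with probability at most $\delta$, by Lemma 4. So only correct singletons need to be counted. Let $a$ be the average of the rule over the objects labelled $y$. Since $G_\lambda$ is non-negative and convex in $a$,
$$G_\lambda(\mathbf 1_y,a)\le C\Lambda(\lambda)\le C\delta e^\lambda.$$

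Let $B$ be the maximum of $a(\Gamma)/\delta^{1-\beta(\Gamma)}$ over the regions containing $y$, and let it be attained at $\Gamma$. We must show that $B\le C$. If nothing threatens $\Gamma$, then $B\le1$. Otherwise let $m$ attain the minimum in (3). For a small constant $t\le1/2$ and a large constant $C_1$, put
$$r:=t\delta^{\beta(\Gamma)},\qquad q:=(1-r)\mathbf 1_y+rm,\qquad e^\lambda:=C_1/r.$$
We estimate the coefficient of the weight of each region in $\Phi_\lambda(\mathbf 1_y,a,q)$.

- For $\Gamma$ itself, the ratio in (1) is at least $1/2$ on all ordinary signals and at least $cC_1$ on one of them. The coefficient is at least 1 if $C_1$ is large.
- For a region not containing $y$, the ratio is at least $(1-r)e^\lambda\ge1$. The coefficient is non-negative.
- For any other $\Gamma'\ni y$, the coefficient is at least $-\mathrm{KL}(W(\cdot\mid\Gamma',y)\,\|\,W_q(\cdot\mid\Gamma'))$. This divergence is zero if $\gamma(\Gamma',m)=0$. It is $O(r^k)$ if $\gamma(\Gamma',m)=1/(k+1)$ with $k\in\{1,2\}$.

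In the last case, (3) gives $\beta(\Gamma')\le(k+1)\beta(\Gamma)$, and so $a(\Gamma')r^k\le tB\delta^{1-\beta(\Gamma)}$. Combining these estimates and dividing by $\delta^{1-\beta(\Gamma)}$, we obtain
$$B\le C/t+CtB.$$
For small $t$ this bounds $B$. Summing over $y$ gives the upper bound.

*Lower bound.* For a small constant $t$, put $a(\Gamma):=t\delta^{1-\beta(\Gamma)}$ when $y\in\Gamma\ne\mathbf Y$. Give the remaining mass, which is at least $t$, to $\mathbf Y$. Use $a$ on the objects labelled $y$, and predict $\mathbf Y$ elsewhere. It suffices to show that $G_\lambda(\mathbf 1_y,a)\le\Lambda(\lambda)$ for $\lambda\ge0$.

The function $q\mapsto\Phi_\lambda(\mathbf 1_y,a,q)$ is concave and vanishes at $\mathbf 1_y$. So it is enough to bound it by $\Lambda(\lambda)/2$ when $q(y)\ge1/2$.

Put $E:=e^\lambda-1$. Let $r_\Gamma$ be the $q$-mass of the labels hidden by $\Gamma$, and let $d_\Gamma:=\mathrm{KL}(W(\cdot\mid\Gamma,y)\,\|\,W_q(\cdot\mid\Gamma))$. On ordinary signals $W_q(s\mid\Gamma)\ge c$, and the numerator in (1) is at most $W_q(s\mid\Gamma)+r_\Gamma E$. Hence
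$$\Phi_\lambda(\mathbf 1_y,a,q)\le\sum_\Gamma a(\Gamma)\bigl(\ln(1+Cr_\Gamma E)-d_\Gamma\bigr).$$

For $0<\alpha\le1$ and $r\ge0$ we have $1+rE\le\max(1,\alpha r/\delta)(1+\delta E/\alpha)$. By concavity of the logarithm,
$$\alpha\ln(1+rE)\le\Lambda(\lambda)+\alpha\ln^+(\alpha r/\delta).$$
Apply this to each $\Gamma\ne\mathbf Y$ with $\alpha=2^{|\mathbf Y|}a(\Gamma)$, and note that $r_{\mathbf Y}=0$. Only $2^{|\mathbf Y|-1}$ regions contain $y$, so it remains to prove
$$\sum_\Gamma a(\Gamma)\ln^+\frac{Ca(\Gamma)r_\Gamma}\delta\le\sum_{\Gamma'}a(\Gamma')\,d_{\Gamma'}.\tag{17}$$

A term on the left vanishes if nothing threatens $\Gamma$. It also vanishes if $\beta(\Gamma)=0$ and $t$ is small. For any other $\Gamma$, consider the following linear functions of the non-negative vector $(q(y'))_{y'\ne y}$:

- the $W_q(\cdot\mid\Gamma')$-mass of the non-ordinary signals, for each $\Gamma'$ with $\beta(\Gamma')\ge2\beta(\Gamma)$;
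- the differences $W_q(s\mid\Gamma')-W(s\mid\Gamma',y)$, for each $\Gamma'$ with $\beta(\Gamma')\ge3\beta(\Gamma)$.

If they all vanish, then $r_\Gamma=0$ by (3). By Farkas's lemma, $r_\Gamma$ is therefore at most a constant times their largest absolute value.

The divergence $d_{\Gamma'}$ is at least the mass of the non-ordinary signals. By Pinsker's inequality it is also at least the square of each difference. So there are $k\in\{1,2\}$ and $\Gamma'$ with
$$\beta(\Gamma')\ge(k+1)\beta(\Gamma),\qquad d_{\Gamma'}\ge c\,r_\Gamma^k.$$
Since $\ln^+z\le z^k$, the term for $\Gamma$ in (17) is at most
$$Ct^{k+1}\delta^{1-(k+1)\beta(\Gamma)}r_\Gamma^k\le Ct\,a(\Gamma')\,d_{\Gamma'}.$$
For small $t$, summing over $\Gamma$ proves (17).

*All values occur.* A teacher who shows every label has $\beta=1$, and a silent teacher has $\beta=0$.

Given $\gamma_1,\dots,\gamma_n\in\{1/2,1/3\}$, let $\mathbf Y=\{0,\dots,n\}$, let $P$ be concentrated on the label 0, and put $\Gamma^i:=\mathbf Y\setminus\{1,\dots,i\}$. The signal is the toss of a fair coin, with the following exceptions after the prediction $\Gamma^i$:

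- each of the labels $1,\dots,i-1$ is announced;
- if $i<n$, the label $i+1$ is announced when $\gamma_{i+1}=1/2$, and changes the probability of heads to $2/3$ when $\gamma_{i+1}=1/3$.

For $i\ge1$ the region $\Gamma^i$ hides only the label $i$. Every $m$ threatening it has $\gamma(\Gamma^{i-1},m)\ge\gamma_i$. The point mass at $i$ attains equality, and the only other regions that detect it are $\Gamma^j$ with $j>i$. Hence $\beta_0(\Gamma^i)=\gamma_1\cdots\gamma_i$ solves (3), and $\beta_0(\{0\})=\gamma_1\cdots\gamma_n$. ∎

## 6. Conclusion

At a fixed significance level, universal predictors do not need a perfect teacher. Under conservative validity they exist for every known finite memoryless teacher, and under exact validity for every revealing one. Weak feedback changes the attainable loss, and condition (2) determines by how much.

Three questions remain open. For teachers that are not revealing, such as pure label noise, we have only the lower bound $\mathbf S^=_P$ for exact validity, and we do not know whether it is attained. We also do not know when the optimal predictors for different significance levels can be nested. Finally, our construction gives neither a useful rate of convergence nor an efficient algorithm.
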